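# Heard one voice at a time, no code outlasts the depolarizing choir: exact noise thresholds for local readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much depolarizing noise an encoded qubit can tolerate if its two complementary observables must be read out by local measurements. For physical qubits the threshold is exactly $p_*=\frac34(1-1/\sqrt2)\approx0.21967$, the point at which the Gaussian channel that emerges on the symmetric subspace becomes antidegradable. Below $p_*$, symmetric inner codes with an outer CSS code reach vanishing error at a positive rate, using two fixed single-qubit measurements. At or above $p_*$, no code of any length does better than measuring the qubit before sending it, provided the readout has positive partial transpose across every cut. This covers all adaptive local measurements. We find the corresponding exact threshold for depolarizing noise in every dimension and for every qubit Pauli channel, with any rate of heralded loss. Any improvement on the Gaussian bound for these channels therefore requires entangled measurements. We do not bound the threshold for unrestricted decoders.

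---

A qubit has survived a noisy channel when the receiver can answer either of two complementary questions: its value in the $Z$ basis, or its value in the $X$ basis. A channel has positive quantum capacity exactly when codes exist that make the error for both questions arbitrarily small [1,2]. This criterion allows joint measurements on all outputs. In many settings, from transversal readout to measurement-based computation, the outputs are instead measured one at a time. We ask how much noise can be tolerated under this restriction, with no restriction on the code.

The basic example is the qubit depolarizing channel. It keeps its input with probability $\eta$ and otherwise outputs white noise, so that a Pauli error occurs with probability $p=\frac34(1-\eta)$. Its capacity threshold $p_{th}$ is at most $1/4$ by no-cloning [3]. Hashing gives $p_{th}\gtrsim0.1893$, and three decades of work on degenerate and symmetric codes raised this to about $0.194$ [4–6].

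Ahmed et al. [7] then showed that many depolarizing channels act on the low-lying Dicke states as a single thermal attenuator. Translating bosonic codes into symmetric codes gave $p_{th}\ge0.2029$. A single-mode Gaussian channel was subsequently shown to have positive capacity whenever it is not antidegradable [8,9], which improves the bound to [9]

$$p_{th}\ \ge\ p_*=\tfrac34\bigl(1-1/\sqrt2\bigr)\approx0.21967 .$$

The translation cannot go further, because the emergent attenuator is antidegradable from $p_*$ on. That fact says nothing about finite blocks or about codes without symmetry.

In this work, we show that $p_*$ is the exact threshold over all codes once the readout is local. For qudits of dimension $d$ that also survive heralded loss with probability $\tau$, reliable local readout is possible if and only if

$$2\tau\eta^2>\eta+\frac{2(1-\eta)}{d}.$$

A similar formula holds for every qubit Pauli channel. Our main contribution is the converse, which holds at every block length for all measurements with positive partial transpose (PPT) across every cut. For achievability, we observe that the translation of [7] turns the homodyne codes of [8] into locally readable codes.

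Two special cases of the converse were known. Without loss, any two qubit measurements become jointly measurable at $\eta=1/\sqrt2$ [10,11]. This settles fixed product measurements on qubits and matches the familiar $14.6\%$ bound for BB84 [12]. For loss alone, no-cloning gives the tight threshold of $50\%$ [13]. The trade-off between loss and errors has been studied for particular codes [14]. To our knowledge, no-cloning was the only available bound for arbitrary codes with PPT readout.

As an aside, joint measurability cannot explain the general threshold. We exhibit two incompatible qubit measurements from which no number of copies can read an encoded qubit better than compatible measurements do. Compare the obstruction of [18] to distilling incompatibility by filtering.

*Preliminaries —* Fix $d\ge2$ and $0<\eta,\tau\le1$, and put $b=(1-\eta)/d$. The depolarizing channel with loss is

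$$\mathcal D_{\eta,\tau}(\rho)=\tau\bigl(\eta\rho+b\operatorname{tr}(\rho)\,\mathbb I_d\bigr)\oplus(1-\tau)\operatorname{tr}(\rho)\,|e\rangle\langle e| .$$

We write $\mathcal P_{\lambda,\tau}$ for a qubit Pauli channel $\sigma_a\mapsto\lambda_a\sigma_a$ followed by the same loss, with axes ordered so that $|\lambda_1|\ge|\lambda_2|\ge|\lambda_3|$. Define

$$J(\mathcal D_{\eta,\tau})=\frac{2\tau\eta^2}{\eta+2b},\qquad J(\mathcal P_{\lambda,\tau})=\tau(\lambda_1^2+\lambda_2^2). \tag{1}$$

For these channels, $J>1$ is the sufficient condition for positive capacity obtained from the Gaussian limits of [7,9].

A *code* for a channel $\mathcal N$ consists of an arbitrary encoding channel $\mathcal E$ from $k$ qubits into $n$ inputs, and two measurements on the $n$ outputs, called its *readout*. The first measurement tries to identify a uniformly random $Z$-basis state of the $k$ qubits and fails with probability $\epsilon_Z$. The second does the same for the $X$ basis and fails with probability $\epsilon_X$. A code with $k>1$ yields one with $k=1$ and no larger errors: make the other logical qubits maximally mixed and keep the first bit of each outcome.

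A measurement is *PPT* if each of its effects $E$ satisfies $E^{T_S}\ge0$ for every $S\subseteq\{1,\dots,n\}$, where $T_S$ transposes the outputs in $S$. Product measurements are PPT. So are all separable measurements, and hence all measurements made by local operations and classical communication (LOCC) among the $n$ outputs.

The loss flag is classical, so the observables of one output form the algebra $\mathcal B=\mathcal L(\mathbb C^d)\oplus\mathbb C$, with elements $y=y_0\oplus y_e$. We may take all effects in $\mathcal B^{\otimes n}$, since pinching onto this algebra preserves both the statistics and the PPT property.

A *form* is a bilinear map $\omega:\mathcal B\times\mathcal B\to\mathcal L(\mathbb C^d)$. It is *symmetric* if $\omega(x,y)=\omega(y,x)$. We write $\omega\succeq0$ if the block matrix $[\omega(y_i^\dagger,y_j)]_{ij}$ is positive semidefinite for a basis $(y_i)$ of $\mathcal B$, or equivalently for every finite family. Tensor products of forms are defined factor by factor, and they preserve symmetry and positivity.

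*Main results —* A *splitting* of $\mathcal N$ is a pair of completely positive maps $\Phi,\Psi:\mathcal B\to\mathcal L(\mathbb C^d)$ such that the adjoint channel is $\mathcal N^*(y)=\Phi(y)+\Psi(y^T)$. It defines two forms,

$$\alpha(x,y)=\mathcal N^*(x)\,\mathcal N^*(y),\qquad \beta(x,y)=\Phi(xy)+\Psi(x^Ty^T).$$

They always satisfy $\beta\succeq\alpha\succeq0$ (Lemma I.1 of the Supplemental Material). A *virtual clone* of $\mathcal N$ is a splitting together with a symmetric form $\gamma$ such that

$$2\alpha-\beta\ \preceq\ \gamma\ \preceq\ \beta. \tag{2}$$

The name comes from the antidegradable case. If $\mathcal M$ is a symmetric extension of $\mathcal N$ to two receivers, then $\Psi=0$ and $\gamma(x,y)=\mathcal M^*(x\otimes y)$ satisfy (2). Keeping only second moments of a second receiver is in the spirit of observable shadowing [15] and of moment relaxations of quantum correlations [16]. Partial transposes were used to reverse operator products in Bell inequalities in [17]. Here we combine the two ideas by transposing only a part of the channel.

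**Theorem 1.** *If $\mathcal N$ has a virtual clone, then every code with $k=1$ and PPT readout, of any length $n$, satisfies*

$$(1-2\epsilon_X)^2+(1-2\epsilon_Z)^2\le1. \tag{3}$$

*Proof.* Write $\alpha_n,\beta_n,\gamma_n$ for the $n$-th tensor powers. By (2), the forms $\omega_+=(\beta+\gamma)/2-\alpha$ and $\omega_-=(\beta-\gamma)/2$ are positive, and

$$\beta_n=(\alpha+\omega_++\omega_-)^{\otimes n},\qquad \gamma_n=(\alpha+\omega_+-\omega_-)^{\otimes n}.$$

The two expansions contain the same positive terms up to sign, and $\alpha_n$ has a plus sign in both. Hence $2\alpha_n-\beta_n\preceq\gamma_n\preceq\beta_n$.

Let $O_X$ be the difference of the two effects of the $X$ readout, and define $O_Z$ likewise. The PPT property gives $-\mathbb I\le O^{T_S}\le\mathbb I$ for $O\in\{O_X,O_Z\}$ and every $S$. Therefore

$$\beta_n(O,O)=\sum_S\bigl(\Psi^{\otimes S}\otimes\Phi^{\otimes S^c}\bigr)\bigl((O^{T_S})^2\bigr)\le\bigl(\Phi(\mathbb I)+\Psi(\mathbb I)\bigr)^{\otimes n}=\mathbb I. \tag{4}$$

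Put $C=\cos\phi\,O_X+i\sin\phi\,O_Z$. Since $\gamma_n$ is symmetric,

$$\begin{aligned}
2\alpha_n(C^\dagger,C)&\le\beta_n(C^\dagger,C)+\gamma_n(C^\dagger,C)\\
&=\beta_n(C^\dagger,C)+\gamma_n(C,C^\dagger)\\
&\le\beta_n(C^\dagger,C)+\beta_n(C,C^\dagger)\\
&=2\cos^2\!\phi\;\beta_n(O_X,O_X)+2\sin^2\!\phi\;\beta_n(O_Z,O_Z)\le2\,\mathbb I .
\end{aligned}$$

Thus $\mathcal N^{*\otimes n}(C)$ is a contraction. So is its image $C_L$ under the unital completely positive map $\mathcal E^*$. As $\sigma_x-i\sigma_z$ has trace norm $2$,

$$(1-2\epsilon_X)\cos\phi+(1-2\epsilon_Z)\sin\phi=\tfrac12\operatorname{Re}\operatorname{tr}\bigl[(\sigma_x-i\sigma_z)C_L\bigr]\le1 .$$

Maximizing over $\phi$ gives (3). ∎

Next we show that virtual clones exist all the way to the Gaussian boundary.

**Theorem 2.** *If $\mathcal N$ is $\mathcal D_{\eta,\tau}$ or $\mathcal P_{\lambda,\tau}$ and $J\le1$, then $\mathcal N$ has a virtual clone.*

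*Proof for $\mathcal D_{\eta,\tau}$.* Take the splitting

$$\Phi(y)=\tau(\eta+b)\,y_0+(1-\tau)\,y_e\,\mathbb I,\qquad \Psi(y)=\tau b\,\bigl(\operatorname{tr}(y_0)\,\mathbb I-y_0^T\bigr). \tag{5}$$

The map $\Psi$ is a multiple of the Werner–Holevo channel [19], with Kraus operators proportional to $|i\rangle\langle j|-|j\rangle\langle i|$. We obtain

$$\beta(x,y)=\tau(\eta+b)\,x_0y_0-\tau b\,y_0x_0+\bigl(\tau b\operatorname{tr}(x_0y_0)+(1-\tau)x_ey_e\bigr)\mathbb I .$$

The antisymmetric parts of $\alpha$ and $\beta$ are therefore proportional:

$$\alpha(x,y)-\alpha(y,x)=\tau^2\eta^2\,[x_0,y_0],\qquad \beta(x,y)-\beta(y,x)=\tau(\eta+2b)\,[x_0,y_0].$$

Hence $\alpha-\frac J2\beta$ is symmetric, and so is its multiple

$$\gamma=\alpha-\mu(\beta-\alpha),\qquad \mu=\frac J{2-J}. \tag{6}$$

If $J\le1$ then $0\le\mu\le1$, and (2) follows from $\beta\succeq\alpha$. Pauli channels are treated in Section II of the Supplemental Material. ∎

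We now turn to codes. Following [7], we identify the Fock state $|l\rangle$ of a mode with the Dicke state $|D^M_l\rangle$ of $M$ qubits. The quadratures satisfy $[\hat x,\hat p]=i$. The next lemma is a noisy version of the Holstein–Primakoff limit [20]. It says that summing single-qubit outcomes performs homodyne detection.

**Lemma 3.** *Let $0<m\le u\le1$, and fix a state of the mode with finite Fock support. Measure each of the $M$ qubits with effects*

$$E_{\pm1}=\tfrac12(u\,\mathbb I\pm m\,\sigma_x),\qquad E_0=(1-u)\,\mathbb I, \tag{7}$$

*obtaining $s_1,\dots,s_M$. As $M\to\infty$, the statistic $\sum_is_i/(m\sqrt{2M})$ converges in law to the outcome of $\hat x$ plus independent Gaussian noise of variance $v=(u-m^2)/(2m^2)$. The same holds with $\sigma_y$ and $\hat p$ in place of $\sigma_x$ and $\hat x$.*

The bosonic code that we need is due to Mele et al. [8, proof of Theorem 4]. Below, $Z$ and $X$ denote uniformly random bits prepared in the respective bases, and entropies are in bits.

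**Lemma 4 ([8]).** *Let $v_1,v_2\ge0$ with $v_1v_2<1/4$. Let $Y_Z$ and $Y_X$ be the outcomes of $\hat x$ and $\hat p$ with added Gaussian noise of variances $v_1$ and $v_2$. There is an isometric encoding of a qubit in the mode, sending $|+\rangle$ to an even and $|-\rangle$ to an odd wave function, such that*

$$H(Z|Y_Z)+H(X|Y_X)<1. \tag{8}$$

Both lemmas are proved in Section III. Together they give codes that match the converse.

**Theorem 5.** *Let $\mathcal N$ be $\mathcal D_{\eta,\tau}$ or $\mathcal P_{\lambda,\tau}$ with $J>1$. There is $c>0$ such that, for all large $n$, some code has $k\ge cn$ and $\epsilon_X,\epsilon_Z\le2^{-cn}$. It concatenates a symmetric inner code of fixed length with a CSS code. Each readout measures all outputs in one fixed basis and processes the results classically.*

*Proof sketch.* Two fixed output bases induce measurements of the type (7) on a two-dimensional input subspace. Their noise variances satisfy $v_1v_2<1/4$ exactly when $J>1$. Lemma 3 transfers (8) to a finite symmetric code. A random CSS code [21,22] then corrects the two resulting classical channels at a positive rate. Section III gives the details. ∎

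For depolarizing noise strictly beyond the threshold, the converse also withstands a bounded amount of entanglement in the readout.

**Theorem 6.** *Suppose $J(\mathcal D_{\eta,\tau})<1$. There is a constant $A=A(d,\eta,\tau)$ with the following property. If each readout of a code is LOCC assisted by at most $g$ Bell pairs, placed adaptively between any outputs, then*

$$\max(\epsilon_X,\epsilon_Z)\ge2^{-A(g+1)},$$

*whatever the block length.*

*Proof sketch.* The right-hand side of (4) grows to at most $9^g\,\mathbb I$. Since now $\mu<1$, the terms of $\gamma_n$ that involve many outputs are exponentially damped. The terms that involve few outputs are controlled by the error of the code. Hölder's inequality combines the two estimates (Section IV). ∎

*Exact threshold for local readout —* Theorems 1, 2 and 5 give the following dichotomy.

**Corollary 7.** *Let $\mathcal N$ be $\mathcal D_{\eta,\tau}$ or a nonconstant $\mathcal P_{\lambda,\tau}$. Restrict the readout to any one of the following classes: product measurements with classical processing, LOCC, separable, or PPT. Then the infimum of $\max(\epsilon_X,\epsilon_Z)$ over all codes equals*

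$$0\quad\text{if }J>1,\qquad\qquad \sin^2(\pi/8)\approx0.1464\quad\text{if }J\le1 .$$

*Proof.* It only remains to approach the second value. Measure the logical qubit with effects $\frac14\bigl(\mathbb I+(\pm\sigma_x\pm\sigma_z)/\sqrt2\bigr)$, and send the two signs with a classical repetition code. ∎

Without loss, the depolarizing threshold in dimension $d$ is

$$\eta_*(d)=\frac{d-2+\sqrt{d^2+12d+4}}{4d}.$$

The table compares several lossless cases with the no-cloning bound [3,23].

| Channel | Local readout fails exactly for | Antidegradable for |
|---|---|---|
| Qubit depolarizing | $p\ge p_*\approx0.21967$ | $p\ge1/4$ |
| Qutrit depolarizing | $\eta\le2/3$ | $\eta\le5/8$ |
| Depolarizing, large $d$ | $\eta\le\frac12+\frac1d+O(d^{-2})$ | $\eta\le\frac12+\frac1{2(d+1)}$ |
| $X$ or $Z$ error, each with probability $q$ | $q\ge\sin^2(\pi/8)$ | $q\ge1/6$ |

The converse also limits a method of proving positive capacity. The uncertainty relation [2] bounds the coherent information of an encoded qubit below by $1-H(Z|Y_Z)-H(X|Y_X)$, which is how positivity is certified in [8]. When $J\le1$, this bound is nonpositive for every encoding and all PPT measurements with finitely many outcomes. Otherwise Lemma III.1 would produce a code contradicting Theorem 1.

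For qubits, the exact trade-off between loss and depolarizing noise under local readout is the curve $2\tau\eta^2=1$. It joins the $50\%$ loss threshold to $p_*$. Between these endpoints, the noisy $\sigma_x$ and $\sigma_y$ measurements, given by (7) with $u=\tau$ and $m=\tau\eta$, are still incompatible. To see this, suppose they had a joint measurement $G_{st}$ with $s,t\in\{0,\pm1\}$. Using $\sqrt j\le1+(\sqrt2-1)(j-1)$ for $j\in\{0,1,2\}$, we would get

$$2\tau\eta=\tfrac12\sum_{s,t}\operatorname{tr}\bigl[G_{st}(s\sigma_x+t\sigma_y)\bigr]\le\tfrac12\sum_{s,t}\sqrt{s^2+t^2}\,\operatorname{tr}G_{st}\le1+(\sqrt2-1)(2\tau-1).$$

On the curve, the left-hand side is $\sqrt{2\tau}$. By strict concavity this exceeds the right-hand side for $1/2<\tau<1$. Nevertheless, any number of copies of these measurements, used adaptively on any code, obey (3).

We finally note that these results do not bound $p_{th}$ itself. They show that a family of codes with vanishing error at any $p\ge p_*$, symmetric or not, must be read by measurements that are entangled across some cut.

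---

# Supplemental Material

## I. Background and notation

Given a splitting, we write $\nu=\beta-\alpha$. The definitions of a splitting and a virtual clone make sense for any unital linear map in place of $\mathcal N^*$, and we use them in that generality.

**Lemma I.1.** *For every splitting, $\alpha\succeq0$ and $\nu\succeq0$. Moreover, $\nu$ vanishes if either argument is $\mathbb I$.*

*Proof.* The block matrix of $\alpha$ has entries $\mathcal N^*(y_i)^\dagger\mathcal N^*(y_j)$, so it is positive.

The map $y\oplus y'\mapsto\Phi(y)+\Psi(y')$ on $\mathcal B\oplus\mathcal B$ is unital and completely positive. By Stinespring's theorem it equals $V^\dagger\pi(\cdot)V$ for an isometry $V$ and a unital representation $\pi$. Put $\hat y=\pi(y\oplus y^T)$. Then $\mathcal N^*(y)=V^\dagger\hat yV$ and $\beta(x^\dagger,y)=V^\dagger\hat x^\dagger\hat yV$. Hence

$$\nu(x^\dagger,y)=V^\dagger\hat x^\dagger(\mathbb I-VV^\dagger)\,\hat y\,V,$$

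which proves both claims about $\nu$. ∎

**Lemma I.2.** *The unital maps that have a virtual clone form a convex set. This set is closed under precomposition with $y\mapsto y^T$, and with $y\mapsto UyU^\dagger$ for a unitary $U\in\mathcal B$.*

*Proof.* For $\mathcal N^*=t\mathcal N_1^*+(1-t)\mathcal N_2^*$, take the same mixtures of $\Phi$, $\Psi$ and $\gamma$. Then $\beta$ mixes linearly. With $\Delta=\mathcal N_1^*-\mathcal N_2^*$, we have

$$t\alpha_1(x,y)+(1-t)\alpha_2(x,y)-\alpha(x,y)=t(1-t)\,\Delta(x)\Delta(y). \tag{I.1}$$

This is a positive form, so (2) is preserved.

For transposition, exchange $\Phi$ and $\Psi$. For conjugation, use $\Phi(U\,\cdot\,U^\dagger)$ and $\Psi(\bar U\,\cdot\,U^T)$. In both cases the new $\alpha$ and $\beta$ are obtained by applying one adjoint-preserving linear map to both arguments. Doing the same to $\gamma$ preserves its symmetry and (2). ∎

## II. Virtual clones of Pauli channels

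*Proof of Theorem 2 for $\mathcal P_{\lambda,\tau}$.* Pauli conjugations change the signs of two of the $\lambda_a$, and transposition changes the sign of one. The vector $\lambda$ is a convex combination of sign changes of $(|\lambda_1|,|\lambda_2|,|\lambda_2|)$. By Lemma I.2, it suffices to treat

$$\lambda=\ell\,(1,r,r),\qquad 0\le\ell,r\le1,\qquad \tau\ell^2(1+r^2)\le1 .$$

Let $\mathcal Z$ be the dephasing channel that fixes $\sigma_1$ and multiplies $\sigma_2,\sigma_3$ by $r$. Then $\mathcal N^*=\mathcal Z\circ\mathcal D_{\ell,\tau}^*$. Composing (5), for $d=2$ and $\eta=\ell$, with $\mathcal Z$ gives a splitting.

Put $\sigma_0=\mathbb I_2$ and $\lambda_0=1$. As an argument of a form, $\sigma_a$ stands for $\sigma_a\oplus0$. Together with $\mathbb I$, these four elements are a basis of $\mathcal B$. For $a,a'\in\{1,2,3\}$, the formula for $\beta$ in the main text gives $\beta(\sigma_a,\sigma_{a'})=\tau\mathcal Z(\sigma_a\sigma_{a'})$. Also $\beta(\sigma_0,\sigma_a)=\beta(\sigma_a,\sigma_0)=\tau\lambda_a\sigma_a$. Thus, for $0\le a,a'\le3$,

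$$\beta(\sigma_a,\sigma_{a'})=\tau\,G_{aa'}\,\sigma_a\sigma_{a'},\qquad G=\begin{pmatrix}1&\ell&\ell r&\ell r\\ \ell&1&r&r\\ \ell r&r&1&1\\ \ell r&r&1&1\end{pmatrix}.$$

For a real symmetric $4\times4$ matrix $R$, let $[R]$ be the form that vanishes when either argument is $\mathbb I$ and satisfies $[R](\sigma_a,\sigma_{a'})=\tau R_{aa'}\sigma_a\sigma_{a'}$. Its block matrix is unitarily equivalent to $0\oplus(\tau R\otimes\mathbb I_2)$, so $[R]\succeq0$ exactly when $R\ge0$. By Lemma I.1,

$$\nu=[N],\qquad N_{aa'}=G_{aa'}-\tau\lambda_a\lambda_{a'},\qquad N\ge0 .$$

Let $G'$ and $N'$ be the lower right $3\times3$ blocks. With $\mathbf u=(1,r,r)^T$, $\mathbf v=(r,1,1)^T$ and $\mathbf w=(r,-1,-1)^T$, comparison of entries gives

$$G'=\frac{\mathbf u\mathbf u^T}{1+r^2}+\frac{\mathbf v\mathbf v^T}2+\frac{1-r^2}{2(1+r^2)}\,\mathbf w\mathbf w^T .$$

Since $\tau\ell^2\le1/(1+r^2)$, we get $N'=G'-\tau\ell^2\mathbf u\mathbf u^T\ge\mathbf v\mathbf v^T/2$.

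Write $N$ as the Gram matrix of real vectors $\xi_0,\dots,\xi_3$. The last inequality says that $\xi_a\mapsto\mathbf v_a/\sqrt2$, for $a=1,2,3$, defines a linear functional of norm at most one on their span. Represent it by a vector $\zeta$ with $\|\zeta\|\le1$, and set

$$R_{aa'}=\langle\xi_a,\zeta\rangle\langle\zeta,\xi_{a'}\rangle,\qquad \gamma=\beta-2[R].$$

Then $0\le R\le N$, which is (2).

It remains to check symmetry. For distinct $a,a'\in\{1,2,3\}$ we have $2R_{aa'}=\mathbf v_a\mathbf v_{a'}=G_{aa'}$, so $\gamma(\sigma_a,\sigma_{a'})=0$. All other pairs $\sigma_a,\sigma_{a'}$ commute, and $\gamma(\mathbb I,y)=\mathcal N^*(y)=\gamma(y,\mathbb I)$. Hence $\gamma$ is symmetric. ∎

## III. Gaussian limit of local readout

### 1. Homodyne detection from single-qubit measurements

*Proof of Lemma 3.* Let the state have at most $K$ photons. Fix $t\in\mathbb R$, put $\theta=t/(m\sqrt{2M})$, and write

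$$1-u+u\cos\theta+im\sin\theta=r_Me^{i\varphi_M}.$$

The characteristic function of the statistic at $t$ is the expectation of

$$\Bigl(\sum_se^{i\theta s}E_s\Bigr)^{\otimes M}=r_M^M\exp\bigl(i\varphi_M\sqrt{2M}\,\hat x_M\bigr),\qquad \hat x_M=\frac1{\sqrt{2M}}\sum_{i=1}^M\sigma_x^{(i)}.$$

We have $r_M^2=1-(u-m^2)\theta^2+O(\theta^4)$ and $\varphi_M=m\theta+O(\theta^3)$. Thus $r_M^M\to e^{-vt^2/2}$ and $\varphi_M\sqrt{2M}\to t$.

In the Dicke basis, $\hat x_M$ connects only neighboring levels, with

$$\langle D^M_{l+1}|\hat x_M|D^M_l\rangle=\sqrt{(l+1)(1-l/M)/2}.$$

These entries converge to those of $\hat x$ and are bounded by them. Between levels at most $K$, the entries of $\hat x_M^j$ are therefore bounded by $2^{j/2}\sqrt{(K+j)!}$. Dominated convergence applies to the exponential series, and the characteristic function tends to $e^{-vt^2/2}\langle e^{it\hat x}\rangle$. Lévy's continuity theorem gives the claim. For $\sigma_y$, the entries acquire the factors $\pm i$ that turn $\hat x$ into $\hat p$. ∎

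### 2. The bosonic code

For completeness we give a short, nonconstructive proof of Lemma 4. It uses the mirror-image wave packets of [8,9] and a one-sided version of Hardy's uncertainty principle [24].

*Proof of Lemma 4.* Extra noise cannot decrease the conditional entropies, and squeezing changes $v_1/v_2$ while preserving parity. So we may assume $v_1=v_2=v\in(0,1/2)$. Fix $w\in(v,1/2)$. Let $g_w$ be the centered Gaussian density of variance $w$, and let $\mathcal F$ be the unitary Fourier transform. Constants $C$ may change from line to line.

*Step 1: approximation.* We claim that there are real $f_j\in C_c^\infty(0,\infty)$ with

$$\int f_j^2\,g_w\to0,\qquad \int|\mathcal Ff_j-1|^2\,g_w\to0. \tag{III.1}$$

Taking real parts of the $f_j$ preserves both limits, because $g_w$ is even. It is therefore enough to show that the pairs $(f,\mathcal Ff)$, for complex $f\in C_c^\infty(0,\infty)$, are dense in $L^2((0,\infty),g_w)\oplus L^2(\mathbb R,g_w)$.

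Suppose $(h_1,h_2)$ lies in this space and $\int fh_1g_w+\int(\mathcal Ff)h_2g_w=0$ for all such $f$. The entire function $h=\mathcal F(h_2g_w)$ then equals $-h_1g_w$ almost everywhere on $(0,\infty)$. Put $H(z)=\int_0^1h(z+s)\,ds$. Cauchy–Schwarz gives

$$|H(x+iy)|\le Ce^{wy^2}\ \text{ everywhere},\qquad |H(x)|\le Ce^{-x^2/(4w)}\ \text{ for }x>0 .$$

Consider $F(z)=e^{z/2}H(\sqrt z)$ on the closed upper half-plane. It is continuous, analytic in the interior, and bounded by $Ce^{|z|}$. Since $w<1/2$, it decays exponentially in both directions along the real axis.

The Phragmén–Lindelöf principle, applied in each quadrant, shows that $e^{iz}F(z)$ is bounded. A nonzero bounded analytic function on the half-plane has a finite logarithmic integral [25], but here $\int\log|F(x)|\,(1+x^2)^{-1}dx=-\infty$. So $F=0$ and $H=0$. Then $h$ is periodic and vanishes at real infinity, so $h=0$ and $h_1=h_2=0$. This proves density.

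Encode $|0\rangle$ and $|1\rangle$ as $f_j(x)/\sqrt{N_j}$ and $f_j(-x)/\sqrt{N_j}$, where $N_j=\int f_j^2$. These functions are orthonormal, and $|\pm\rangle$ have the required parities.

*Step 2: position.* Put $c=1/(2(w-v))$. Conditional entropy is at most the logarithmic loss of any predictor. Use the predictor that, on outcome $y$, assigns probability $1/(1+e^{-cy|y|})$ to $Z=0$. When $Z=0$, its loss in nats is at most $e^{-cy^2}+cy^2\mathbf 1_{y<0}$. For $x>0$,

$$\int\bigl(e^{-cy^2}+cy^2\mathbf 1_{y<0}\bigr)\,g_v(y-x)\,dy\le\sqrt{2\pi(w-v)}\,g_w(x)+cv\,e^{-x^2/(2v)}\le Cg_w(x).$$

The case $Z=1$ is the mirror image. By (III.1),

$$N_j\,H(Z|Y_Z)\le C\int f_j^2g_w\to0 .$$

*Step 3: momentum.* Given $X=\pm$, the outcome $Y_X$ has density $P_\pm/N_j$, where

$$P_+=2(\operatorname{Re}\mathcal Ff_j)^2*g_v,\qquad P_-=2(\operatorname{Im}\mathcal Ff_j)^2*g_v .$$

For $|y|\le1$ we have $g_v(y-t)\le Cg_w(t)$. So (III.1) gives $P_+\to2$ and $P_-\to0$ uniformly on $[-1,1]$. With $h_{\rm bin}$ the binary entropy,

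$$N_j\,I(X:Y_X)\ge\int_{-1}^1\frac{P_++P_-}2\Bigl[1-h_{\rm bin}\Bigl(\frac{P_-}{P_++P_-}\Bigr)\Bigr]dy\to2 .$$

For large $j$ we obtain $I(X:Y_X)>H(Z|Y_Z)$, which is (8). ∎

### 3. Concatenation

The following is the standard random CSS argument [21,22].

**Lemma III.1.** *Suppose an encoding of one qubit into $M$ channel uses satisfies (8), for two measurements with finitely many outcomes. Then there is $c>0$ such that, for all large $L$, some code on $L$ blocks has $k\ge cL$ and errors at most $2^{-cL}$. Each readout applies the corresponding measurement to every block and processes the results classically.*

*Proof.* Choose $R_Z<1-H(Z|Y_Z)$ and $R_X<1-H(X|Y_X)$ with $R_X+R_Z>1$. Choose subspaces $C_Z,C_X\subseteq\mathbb F_2^L$ of dimensions $\lfloor R_ZL\rfloor$ and $\lfloor R_XL\rfloor$, uniformly subject to $C_X^\perp\subseteq C_Z$. Each is then a uniformly random subspace of its dimension. Their CSS code holds $k=\dim C_X+\dim C_Z-L$ qubits.

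After the CSS encoder, apply $\bigotimes_i\sigma_x^{a_i}\sigma_z^{a_i'}$ for uniformly random $a,a'\in\mathbb F_2^L$, and then the inner encoders. The $Z$ readout will depend on the subspaces and on $a$, but not on $a'$.

Averaging over $a'$ dephases the $L$ qubits. A uniformly random logical $Z$-basis state thus becomes a uniformly random word $z\in C_Z+a$, which determines the logical value. The word $z$ is uniform on $\mathbb F_2^L$ and independent of $C_Z$. Given $z$, any other word lies in $C_Z+a$ with probability at most $2^{-(1-R_Z)L}$.

Fix $\delta>0$ with $H(Z|Y_Z)+\delta<1-R_Z$. Given the outcomes, list all words whose posterior probability under the uniform prior on $\mathbb F_2^L$ is at least $2^{-(H(Z|Y_Z)+\delta)L}$. The list has at most $2^{(H(Z|Y_Z)+\delta)L}$ entries. By Hoeffding's inequality it misses $z$ with exponentially small probability. By the union bound it contains another word of $C_Z+a$ with exponentially small probability. Decoding to the unique listed word of $C_Z+a$ therefore has exponentially small average error.

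The same argument applies to the $X$ basis, with $C_X$ and $a'$. Finally, fix a choice of $C_X,C_Z,a,a'$ for which $\epsilon_X+\epsilon_Z$ is at most its average. ∎

*Proof of Theorem 5.* For $\mathcal D_{\eta,\tau}$, restrict each input to the span of $|0\rangle,|1\rangle$. Measure each output in the eigenbasis of $\sigma_x$, or of $\sigma_y$, on this span, completed by $|2\rangle,\dots,|d-1\rangle,|e\rangle$. Assign the value $0$ to the added vectors. This induces (7) with

$$u=\tau(\eta+2b),\qquad m_1=m_2=\tau\eta .$$

For $\mathcal P_{\lambda,\tau}$, choose the basis so that axes $1$ and $2$ are the $x$ and $y$ axes. Measuring along them, and relabeling outcomes if $\lambda_i<0$, induces (7) with $u=\tau$ and $m_i=\tau|\lambda_i|$.

In both cases $J=(m_1^2+m_2^2)/u$. Since $m_i^2\le u$, the assumption $J>1$ forces $m_1,m_2>0$. The variances of Lemma 3 satisfy

$$v_1v_2<\tfrac14\iff(u-m_1^2)(u-m_2^2)<m_1^2m_2^2\iff J>1 .$$

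Take the code of Lemma 4. Truncate the encoded $|+\rangle$ and $|-\rangle$ to $K$ photons and normalize them. They remain orthogonal by parity. Mutual information is lower semicontinuous under convergence in law, so (8) persists for some finite $K$. By Lemma 3 and the same semicontinuity, it persists for the corresponding symmetric code at some finite length $M$.

Apply Lemma III.1 with $L=\lfloor n/M\rfloor$, and ignore the remaining channel uses. ∎

## IV. Readout with limited entanglement

*Proof of Theorem 6.* We may take $k=1$. We use the virtual clone (5)–(6), for which now $0<\mu<1$. Put $\epsilon=\max(\epsilon_X,\epsilon_Z)$, $\tilde X=\mathcal N^{*\otimes n}(O_X)$ and $\tilde Z=\mathcal N^{*\otimes n}(O_Z)$.

*Step 1: partial transposes.* A Bell state $\psi$ equals $2\varrho_1-\varrho_2$, where $\varrho_2=(\mathbb I-\psi)/3$ and $\varrho_1=(\psi+\varrho_2)/2$ are separable. Pad the protocol so that it always requests exactly $g$ pairs, and substitute this identity for each request. This writes $O\in\{O_X,O_Z\}$ as a combination of LOCC observables, with coefficients of total modulus $\kappa=3^g$. Hence $\|O^{T_S}\|\le\kappa$ for all $S$, and the computation (4) gives $\beta_n(O,O)\le\kappa^2\,\mathbb I$.

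*Step 2: comparison with the physical noise.* Let $\nu_0(x,y)=\mathcal N^*(xy)-\alpha(x,y)$. We claim that $\nu\preceq\Lambda\nu_0$ for a constant $\Lambda$ depending only on the channel.

If $\eta=1$, then $\nu=\nu_0$. Otherwise write $\mathcal N=\tau\eta\,\mathrm{id}+(1-\tau\eta)\,\varrho\operatorname{tr}(\cdot)$. The state $\varrho$ is faithful on $\mathcal B$, after dropping the unused flag if $\tau=1$. By (I.1),

$$\nu_0\succeq(1-\tau\eta)\operatorname{Cov}_\varrho\cdot\,\mathbb I,\qquad \operatorname{Cov}_\varrho(x,y)=\operatorname{tr}(\varrho xy)-\operatorname{tr}(\varrho x)\operatorname{tr}(\varrho y).$$

The covariance is positive definite on $\mathcal B/\mathbb C\mathbb I$. By Lemma I.1, $\nu$ is a form on the same finite-dimensional quotient, so the claim follows. Enlarge $\Lambda$ so that $\Lambda>1/\mu$, and define $\theta\in(0,1)$ by $\mu=\Lambda^{-\theta}$.

*Step 3: a test state.* Let $U$ be a Stinespring isometry of the encoder, and let $\tilde X,\tilde Z$ act trivially on its environment. In Hilbert–Schmidt norm,

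$$\|\tilde XU-U\sigma_x\|_2^2\le4-2\operatorname{tr}(\sigma_xU^\dagger\tilde XU)=8\epsilon_X,$$

and similarly for $Z$. Put $\delta=\sqrt{8\epsilon}$. Let $\chi$ be the $+1$ eigenvector of $\sigma_y$, and write $\langle\cdot\rangle$ for expectation in the state $U\chi$.

The vectors $\tilde XU\chi$ and $\tilde ZU\chi$ have norm at most one and lie within $\delta$ of $U\sigma_x\chi$ and $U\sigma_z\chi$. Since $i[\sigma_x,\sigma_z]=2\sigma_y$, it follows that

$$\langle i[\tilde X,\tilde Z]\rangle\ge2-4\delta,\qquad \langle2\,\mathbb I-\tilde X^2-\tilde Z^2\rangle\le4\delta. \tag{IV.1}$$

*Step 4: interpolation.* For $1\le j\le n$, define

$$\omega_j=\sum_{|S|=j}\nu^{\otimes S}\otimes\alpha^{\otimes S^c}\succeq0,\qquad W_j=\langle\omega_j(O_X,O_X)+\omega_j(O_Z,O_Z)\rangle\ge0 .$$

Since $\sum_j\omega_j\preceq\beta_n$, Step 1 gives $\sum_jW_j\le2\kappa^2$.

Step 2 gives $\sum_j\Lambda^{-j}\omega_j\preceq(\alpha+\nu_0)^{\otimes n}-\alpha_n$. At $(O_X,O_X)$, the right-hand side is $\mathcal N^{*\otimes n}(O_X^2)-\tilde X^2\le\mathbb I-\tilde X^2$, and likewise for $Z$. So $\sum_j\Lambda^{-j}W_j\le4\delta$ by (IV.1).

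Let $C=O_X+iO_Z$. By (6) we have $\gamma_n=\alpha_n+\sum_j(-\mu)^j\omega_j$. The symmetry $\gamma_n(C^\dagger,C)=\gamma_n(C,C^\dagger)$ then gives

$$2i[\tilde X,\tilde Z]=\alpha_n(C^\dagger,C)-\alpha_n(C,C^\dagger)\le\sum_j\mu^j\bigl(\omega_j(C^\dagger,C)+\omega_j(C,C^\dagger)\bigr).$$

The expectation of the right-hand side is $2\sum_j\mu^jW_j$. By (IV.1) and Hölder's inequality,

$$2-4\delta\le\sum_j\Lambda^{-j\theta}W_j\le(4\delta)^\theta\,(2\kappa^2)^{1-\theta}.$$

If $2\delta\le1/2$, this yields $2\delta\ge(2\kappa^2)^{-1/\theta}$. If $2\delta>1/2$, the same bound is immediate. Therefore

$$\epsilon\ge\tfrac1{32}\,(2\cdot9^g)^{-2/\theta},$$

and $\theta$ depends only on $d$, $\eta$ and $\tau$. ∎
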